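# SHARP ESTIMATION OF THE LOWER HYPER-ORDER OF SOLUTIONS TO COMPLEX LINEAR DIFFERENTIAL EQUATIONS WITH ENTIRE COEFFICIENTS OF SLOW GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear differential equations with entire coefficients of finite order in which a non-leading coefficient has order $\sigma$ and lower order $\mu<1/2$, while the other coefficients and the right-hand side have order less than $\mu$. Transcendental solutions that are entire, or meromorphic with few poles, are known to have hyper-order at least $\mu$. We determine how much of this estimate survives for the lower hyper-order. For $\sigma<1/2$, the lower hyper-order of these solutions is at least $\mu(1-2\sigma)/(1-2\mu)$. For all $0<\mu<\sigma<1/2$ we construct an equation $f''+Af'+f=0$ with two linearly independent solutions that attain this bound. For $0<\mu<1/2\le\sigma<\infty$, the same construction gives lower hyper-order zero.

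**Keywords:** entire functions, differential equations, lower order, lower hyper-order, minimum modulus.

**2010 MSC:** 34M10, 30D35.

## 1. INTRODUCTION

We use the notation of Nevanlinna theory as in [8, 11]. The maximum and minimum modulus of an entire function $f$ on $|z|=r$ are written $M(r,f)$ and $L(r,f)$.

**Definition 1.1.** *For a meromorphic function $f$, the order, the lower order and the exponent of convergence of the poles are*
$$\sigma(f)=\limsup_{r\to\infty}\frac{\log T(r,f)}{\log r},\quad \mu(f)=\liminf_{r\to\infty}\frac{\log T(r,f)}{\log r},\quad \lambda\Big(\frac1f\Big)=\limsup_{r\to\infty}\frac{\log^+ N(r,f)}{\log r}.$$

**Definition 1.2.** *The hyper-order and the lower hyper-order of $f$ are*
$$\sigma_2(f)=\limsup_{r\to\infty}\frac{\log\log T(r,f)}{\log r},\qquad \mu_2(f)=\liminf_{r\to\infty}\frac{\log\log T(r,f)}{\log r}.$$

For $k\ge2$, consider the equation
$$A_k(z)f^{(k)}+A_{k-1}(z)f^{(k-1)}+\cdots+A_0(z)f=F(z),\tag{1.1}$$
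where $A_0,\dots,A_k,F$ are entire functions of finite order and $A_k\not\equiv0$.

A dominant coefficient of slow growth forces solutions to grow rapidly. Gundersen [7] showed that the non-trivial solutions of $f''+Af'+Bf=0$ have infinite order when $\sigma(B)<\sigma(A)<1/2$, and Kwon [10] showed that their hyper-order is at least $\sigma(A)$. Equations of higher order were treated by Hellerstein, Miles and Rossi [9]. Zhang and Tu [15], and then Wang and Liu [14], imposed the bound $1/2$ on the lower order only. For (1.1), Ferraoun and Belaïdi proved the following estimate.

**Theorem A** ([5, Theorem 1.1]). *Assume that, for some index $s$,*
$$\alpha=\max\{\sigma(A_j)\ (j\ne s),\ \sigma(F)\}<\mu(A_s)<\tfrac12 .\tag{1.2}$$
*If $f$ is a transcendental meromorphic solution of (1.1) with $\lambda(1/f)<\mu(f)$, then*
$$\mu(A_s)\le\sigma_2(f)\le\sigma(A_s).$$

The first inequality starts from the growth of $A_s$ at all large radii, but it describes $f$ only along a sequence of radii. This raises two questions. Can it be strengthened to $\mu(A_s)\le\mu_2(f)$? If not, what is the best lower bound for $\mu_2(f)$?

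When $s=0$ and $F\equiv0$, the stronger inequality follows from the lemma on the logarithmic derivative (compare [15]). We show that it fails in general, even when $\sigma(A_s)<1/2$, and we answer the second question. For $0<\mu<1/2$ and $\mu\le\sigma<\infty$, put
$$\gamma(\mu,\sigma)=\max\Big\{0,\ \mu\,\frac{1-2\sigma}{1-2\mu}\Big\}.$$

**Theorem 1.1.** *Assume that (1.2) holds for some $s\in\{0,\dots,k-1\}$. Let $f$ be a transcendental solution of (1.1) which is either entire, or meromorphic with $\lambda(1/f)<\mu(f)$. Then*
$$\gamma\big(\mu(A_s),\sigma(A_s)\big)\le\mu_2(f)\le\mu(A_s).$$

Our main result is that both bounds are attained. For entire $A$ and real $\theta$, let $f_{A,\theta}$ be the solution of
$$f''+A(z)f'+f=0\tag{1.3}$$
with $f(0)=\cos\theta$ and $f'(0)=-\sin\theta$.

**Theorem 1.2.** *Let $0<\mu<1/2$ and $\mu<\sigma<\infty$. There exists a real entire function $A$ with $\mu(A)=\mu$ and $\sigma(A)=\sigma$ such that*

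*(i) $\mu_2(f_{A,\theta})=\gamma(\mu,\sigma)$ for all $\theta$ in a dense $G_\delta$ subset of $\mathbb R$;*

*(ii) $\mu_2(f_{A,\theta})=\mu$ for almost all $\theta\in\mathbb R$.*

**Corollary 1.1.** *Let $0<\mu<1/2$ and $\mu\le\sigma<\infty$. The inequality $\mu(A_s)\le\mu_2(f)$ holds for all equations and solutions as in Theorem 1.1 with $\mu(A_s)=\mu$, $\sigma(A_s)=\sigma$ if and only if $\mu=\sigma$.*

**Remark 1.1.** By (i), a whole fundamental system can be extremal. For instance, there is an $A$ of lower order $1/4$ and order $3/8$ for which (1.3) has two independent solutions of lower hyper-order $1/8$.

**Remark 1.2.** If $f$ solves (1.3), then $f+1$ solves $f''+Af'+f=1$, and a $(k-2)$-fold primitive of $f$ solves $w^{(k)}+Aw^{(k-1)}+w^{(k-2)}=0$. Hence Theorem 1.1 is sharp for every $k\ge2$. For $k=2$ it is also sharp under the restriction $A_0A_kF\not\equiv0$ of [5].

**Remark 1.3.** Theorem 1.1 combines the usual estimates, as used in [5], with an inequality of Beurling. The main work lies in Theorem 1.2.

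Between radii $r$ and $R=r^\Lambda$, we let $\log M(t,A)$ grow roughly like $r^\mu(t/r)^{1/2}$, while $\log|A|\le r^{\mu+o(1)}$ in a narrow region around the negative axis. Outside this region $\operatorname{Re}\int A$ has many deep valleys, in which a typical solution is very large. We adjust $A$ so that one prescribed solution stays small in all of them.

This geometry was suggested by the counterexamples of Bergweiler and Eremenko [1, 2] to the Bank–Laine conjecture. In place of their quasiconformal surgery, we compare subdominant solutions, in the spirit of [13], and solve the resulting equations by Brouwer's fixed point theorem.

## 2. PRELIMINARY LEMMAS

In the first three lemmas, $E\subset(0,\infty)$ is a set of finite logarithmic measure, and the conclusion holds for all large $r\notin E$.

**Lemma 2.1** ([6]). *If $f$ is transcendental and meromorphic, then $|f^{(j)}(z)/f(z)|\le T(2r,f)^{k+1}$ for $|z|=r$ and $1\le j\le k$.*

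**Lemma 2.2** ([4], see [5, Lemma 2.4]; [11] for $g_2=1$). *Let $f=g_1/g_2$, where $g_1,g_2$ are entire and $g_1$ is transcendental. Assume that $g_2=1$ or $\sigma(g_2)=\lambda(1/f)<\mu(f)$. Let $\nu(r)$ be the central index of $g_1$. If $|z|=r$ and $|g_1(z)|=M(r,g_1)$, then*
$$\frac{f^{(j)}(z)}{f(z)}=\Big(\frac{\nu(r)}{z}\Big)^j(1+o(1)),\qquad 1\le j\le k.$$

**Lemma 2.3** (see [5, Lemma 2.5]). *If $g\not\equiv0$ is entire and $\sigma(g)<\beta$, then $L(r,g)\ge\exp(-r^\beta)$.*

**Lemma 2.4** ([3], see also [12]). *There is an absolute constant $c>0$ with the following property. Let $g$ be entire, $0<r_1<r_2$ and $U<\log M(r_1,g)$. Put $H=\{t\in(r_1,r_2):\log L(t,g)\le U\}$. Then*
$$\log M(r_2,g)-U\ge c\exp\Big(\frac12\int_H\frac{dt}{t}\Big)\big(\log M(r_1,g)-U\big).$$

**Lemma 2.5.** *Let $f\not\equiv0$ solve (1.3). Along any piecewise smooth path,*
$$d\log\big(|f|^2+|f'|^2\big)^{1/2}\le|dz|+\max\{0,-\operatorname{Re}(A\,dz)\}.$$

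*Proof.* By (1.3),
$$d(|f|^2+|f'|^2)\le4|f||f'|\,|dz|-2|f'|^2\operatorname{Re}(A\,dz).$$
Divide by $2(|f|^2+|f'|^2)$. ∎

For the next lemma and for Section 4, fix $\mu,\sigma$ as in Theorem 1.2. Put
$$\Phi(z)=\sum_{n\ge1}n^{-n/\mu}z^n,\qquad \mathcal A=\{\Phi+P: P\text{ a real polynomial}\},$$
$$\Big\|\sum_{n\ge0} c_nz^n\Big\|=\sup_{n\ge0}|c_n|\,n^{n/\sigma}\qquad(0^0=1).$$
Every $A\in\mathcal A$ satisfies $\log M(t,A)=O(t^\mu)$. Convergence in the norm implies locally uniform convergence, and a function of finite norm has order at most $\sigma$.

For real entire $A$, let $\vartheta_{A,\theta}(x)$, $x\ge0$, be the Prüfer angle of $f_{A,\theta}$. This is the continuous argument of the vector $(f,-f')$ with initial value $\theta$. It satisfies
$$\vartheta'=1-A(x)\sin\vartheta\cos\vartheta.\tag{2.1}$$
In particular, it crosses multiples of $\pi/2$ only upwards.

**Lemma 2.6.** *Let $A\in\mathcal A$, $\theta,X\in\mathbb R$ and $\varepsilon>0$. There are an even real polynomial $P$ with $\|P\|\le\varepsilon$ and a point $x_1>0$ such that $\vartheta_{A+P,\theta}(x_1)>X$.*

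*Proof.* Take
$$P(z)=\varepsilon\sum_{j=1}^{2J}(-1)^jn_j^{-n_j/\sigma}z^{n_j},$$
where the even integers $n_1<n_2<\cdots$ are chosen successively and large. On the interval $I_j=[en_j^{1/\sigma},\,en_j^{1/\sigma}+2]$, the $j$-th term has modulus at least $\varepsilon e^{n_j}$. The function $A$ and the earlier terms are at most $e^{o(n_j)}$ there, and the later terms can be made less than $1$ in total. So we may arrange that the $I_j$ are disjoint and $(-1)^j(A+P)>0$ on $I_j$.

Suppose that $\vartheta_{A+P,\theta}$ meets no multiple of $\pi/2$ between the start of $I_j$ and the end of $I_{j+1}$. Then $\sin\vartheta\cos\vartheta$ has constant sign there, and (2.1) gives $\vartheta'\ge1$ on one of these two intervals. This is impossible, since $2>\pi/2$. Hence the angle crosses at least $J$ multiples of $\pi/2$, and it suffices to take $J$ large. ∎

## 3. PROOF OF THEOREM 1.1

Write $\mu=\mu(A_s)$, $\sigma=\sigma(A_s)$ and $B(t)=\log M(t,A_s)$. Using a canonical product over the poles, write $f=g_1/g_2$ as in Lemma 2.2. Let $E$ be the union of the exceptional sets of Lemmas 2.1–2.3.

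For large $t\notin E$, choose $z$ with $|z|=t$ and $|g_1(z)|=M(t,g_1)$. Then $|f(z)|\ge1$, because $g_2=1$ or $\sigma(g_2)<\mu(g_1)$. Also $|f(z)/f^{(s)}(z)|\le2t^s$ by Lemma 2.2. Solving (1.1) for $A_s$ and using Lemma 2.1, we get, for any fixed $\mu'>\alpha$,
$$\log L(t,A_s)\le t^{\mu'}+(k+1)\log T(2t,f)\qquad(t\notin E,\ t\text{ large}).\tag{3.1}$$

For the lower bound we may assume that $\mu_2(f)<\mu$. Take $\beta$ and $\mu'$ with $\mu_2(f)<\beta$ and $\max\{\alpha,\beta\}<\mu'<\mu$. There are arbitrarily large $R$ with $\log T(R,f)\le R^\beta$. Put $r=R^{\beta/\mu'}$. By (3.1),
$$\log L(t,A_s)\le(k+2)t^{\mu'}\qquad(t\in[r,R/2]\setminus E).\tag{3.2}$$

Fix $\varepsilon>0$, and then $X>1$ with $\frac c2e^{-1/2}X^{\varepsilon}\ge1$, where $c$ is the constant of Lemma 2.4. Let $[t,Xt]\subset[r,R/2]$. Since $t^{\mu'}=o(B(t))$, (3.2) shows for large $R$ that $\log L(\cdot,A_s)\le B(t)/2$ on a subset of $[t,Xt]$ of logarithmic measure at least $\log X-1$. Lemma 2.4 with $U=B(t)/2$ gives
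$$B(Xt)\ge X^{1/2-\varepsilon}B(t).$$
Iterating from $t=r$, we obtain $B(R)\ge c'(R/r)^{1/2-\varepsilon}r^{\mu'}$, with $c'>0$ independent of $R$. Therefore
$$\sigma\ge\beta+\Big(\frac12-\varepsilon\Big)\Big(1-\frac\beta{\mu'}\Big).$$
Letting $\varepsilon\to0$ and $\mu'\to\mu$, we find $\beta(1-2\mu)\ge\mu(1-2\sigma)$. Letting $\beta\to\mu_2(f)$, and recalling that $\mu_2(f)\ge0$, gives the lower bound.

For the upper bound, (1.1) and Lemmas 2.2 and 2.3 give
$$\nu(t)\le\exp(3t^\mu)M(t,A_s)\qquad(t\notin E,\ t\text{ large}).$$
Choose $r_n\to\infty$ with $B(r_n)\le r_n^{\mu+o(1)}$, and then $t_n\in[r_n/2,r_n]\setminus E$. Since $M(t/2,g_1)$ is at most twice the maximal term of $g_1$ at radius $t$,
$$T(t_n/2,f)\le\nu(t_n)\log t_n+t_n^{O(1)}\le\exp\big(t_n^{\mu+o(1)}\big).$$
Thus $\mu_2(f)\le\mu$. ∎

## 4. PROOF OF THEOREM 1.2

Write $\gamma=\gamma(\mu,\sigma)$. For large $t$, let $n(t)$ be the largest odd integer not exceeding $(t/e)^\mu$. By Cauchy's inequality,
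$$M(t,B)\ge e^{n}\quad\text{if }n=n(t)\text{ and the }n\text{-th coefficient of }B\text{ is }n^{-n/\mu}.\tag{4.1}$$
For $A\in\mathcal A$, fix $t_*(A)$ such that, for all $t\ge t_*(A)$, the $n(t)$-th coefficients of $A$ and $\Phi$ agree and $e^{n(t)}-1\ge\exp(t^\mu/\log t)$. We take $t_*(A)$ to depend only on the odd part of $A$.

The required coefficient is obtained by repeated use of the following lemma.

**Lemma 4.1.** *Let $A\in\mathcal A$, $\theta\in\mathbb R$ and $\varepsilon>0$. There exist $\widetilde A\in\mathcal A$ and $R>1/\varepsilon$ such that*

*(a) $\|\widetilde A-A\|<\varepsilon$;*

*(b) $\log M(t,\widetilde A)\ge t^\mu/\log t$ for all $t\ge t_*(A)$;*

*(c) $M(R,f_{\widetilde A,\theta})<\exp\exp(R^{\gamma+\varepsilon})$.*

*Proof.* **Step 1. Parameters.** By the definition of $\gamma$, there is $\Lambda>1$ with $\mu/\Lambda<\gamma+\varepsilon$ and $\mu+(\Lambda-1)/2<\sigma\Lambda$. Choose $\kappa\in(\mu,\sigma)$ and an odd integer $q\ge3$ such that
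$$\kappa+\rho(\Lambda-1)<\sigma\Lambda,\qquad\text{where }\rho=\frac{q+1}{2q}\in\Big(\frac12,1\Big).\tag{4.2}$$

Take a non-constant Taylor section of $A$ whose degree exceeds that of $A-\Phi$. Choose $x_0>0$ such that this section is at least $4$ on $[x_0,\infty)$. Fix an integer $l$ with
$$(l-2)\pi\ge\theta+x_0\big(2+M(x_0,A)\big).\tag{4.3}$$
By Lemma 2.6, there are an even real polynomial $P$ and $x_1>0$ with
$$\|P\|\le\varepsilon/2,\qquad\vartheta_{A+P,\theta}(x_1)>(l+1)\pi.\tag{4.4}$$

Now let $r\to\infty$, and put
$$R=r^\Lambda,\quad p=\lceil r^\mu\log^2r\rceil,\quad K=r^\kappa,\quad\delta=p/K,\quad\omega=\delta^{2/3}\log r.$$
Then $p\log r=o(K)$, $\delta=o(\omega)$ and $\omega^2=o(\delta)$. Positive constants $c,C$ may depend on the data fixed so far, but not on $r$. All estimates are uniform in the indices and parameters introduced below.

**Step 2. A model coefficient.** The formulas
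$$z=r(1+\cosh w),\qquad\zeta=\cosh\rho w,\qquad|\operatorname{Im}w|<\pi,$$
define $\zeta$ as a univalent function of $z\in\mathbb C\setminus(-\infty,0]$. Its image contains the half-plane $\operatorname{Re}\zeta>-a$, where
$$a=-\cos\pi\rho=\sin\frac{\pi}{2q}.$$
The inverse $z(\zeta)$ maps $(-a,\infty)$ increasingly onto $(0,\infty)$. The set
$$\Omega=\mathbb C\setminus z(\{\operatorname{Re}\zeta>0\})$$
is the convex region bounded by one branch of a hyperbola, and $0\in\Omega$.

Put $\Pi=\{\operatorname{Re}\zeta\ge-a/2\}$ and $\langle\zeta\rangle=1+|\zeta|$. As $\zeta\to\infty$ in $\Pi$, we have $z\sim\frac r2(2\zeta)^{1/\rho}$, and this relation may be differentiated. For $\zeta,\zeta'\in\Pi$ it follows that
$$|z|\asymp r\langle\zeta\rangle^{1/\rho},\qquad|z'(\zeta)|\asymp r\langle\zeta\rangle^{1/\rho-1},\qquad|z''(\zeta)/z'(\zeta)|\le C,\tag{4.5}$$
$$|z(\zeta)-z(\zeta')|\ge cr\langle\zeta\rangle^{1/\rho-1}|\zeta-\zeta'|.\tag{4.6}$$
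For bounded $\zeta,\zeta'$, inequality (4.6) follows from univalence. Otherwise rescale by $\max\{|\zeta|,|\zeta'|\}$ and use the injectivity of $\zeta^{1/\rho}$ on the closed right half-plane, which holds because $1/\rho<2$.

Let $\mathcal T_n$ denote the Chebyshev polynomials. Define
$$S(\zeta)=\big(1-\mathcal T_q(\zeta)^2\big)^p\,\frac{\mathcal T_q'(\zeta)}{\mathcal T_q'(0)}=\prod_{n=1}^m\Big(1-\frac{\zeta^2}{a_n^2}\Big).$$
Here $a\le a_n\le1$ and $2m\le3qp$. Define also
$$S_+(\zeta)=\prod_{n=1}^m\Big(1+\frac\zeta{a_n}\Big)^2,\qquad W(\zeta)=e^{K\zeta-1}S_+(\zeta).$$
Comparing factors, we get
$$\begin{aligned}&|S|\le e^{1-K\operatorname{Re}\zeta}|W|\ \text{ and }\ |W|\ge1/e&&(\operatorname{Re}\zeta\ge0),\\&|W|\le|S|/e&&(\operatorname{Re}\zeta\le0).\end{aligned}\tag{4.7}$$
We have $S\ge1$ on the imaginary axis, and $|S'/S|\le6qp/a$ for $|\operatorname{Re}\zeta|\le a/2$. With $b=a/(12q)$, this gives
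$$|S|\ge e^{-p/2}\qquad(|\operatorname{Re}\zeta|\le b).\tag{4.8}$$

On $\Pi$, put $\xi=\log W$, real on the real axis. Since $d\xi/d\zeta=K(1+O(\delta))$, this is a univalent coordinate on $\Pi$. From any point of $\xi(\Pi)$ one can move horizontally to the right indefinitely, and $\operatorname{Re}\zeta$ then increases at the rate $(1+O(\delta))/K$. We regard functions on $\Pi$ as functions of $z$, $\zeta$ or $\xi$, as convenient, and write $h=dz/d\xi$.

Our model coefficient is $U-V$, where
$$U=e^pS\,\frac{d\zeta}{dz},\qquad V=e^pW\,\frac{d\zeta}{dz}.$$
Since $\mathcal T_q(\zeta)=\mathcal T_{(q+1)/2}(z/r-1)$, the function $U$ is a real polynomial in $z$, and
$$|U(z)|+|U'(z)|\le(C|z|/r)^{p-1}(1+|z|/r)^{Cp}.\tag{4.9}$$

In the strip $|\operatorname{Re}\zeta|\le a/2$ we have $W/S=e^{\varphi-1}$, where
$$\varphi(\zeta)=K\zeta+\sum_{n=1}^m\log\frac{a_n+\zeta}{a_n-\zeta}.$$
This function maps the imaginary axis onto itself, and $\varphi'=K(1+O(\delta))$. For $j\in\mathbb Z$, define $\zeta_j$ by $\varphi(\zeta_j)=1+2\pi ij$. Then $S(\zeta_j)=W(\zeta_j)$, $\zeta_{-j}=\overline{\zeta_j}$, and
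$$K\operatorname{Re}\zeta_j=1+O(\delta),\qquad K(\zeta_{j+1}-\zeta_j)=2\pi i+O(\delta).\tag{4.10}$$

Let $z_j,\xi_j,h_j$ be the values of $z,\xi,h$ at $\zeta_j$, and put
$$n_j=\frac{e^p}{K}S(i\operatorname{Im}\zeta_j).$$
Then $n_j\ge n_0=e^p/K$ and $n_{j+1}/n_j=1+O(\delta)$. The function $g_0=(U-V)h$ satisfies
$$g_0(\xi_j)=0,\qquad g_0(\xi_j+x)=n_j\big(1-e^x+O(\delta)\big)\quad(|x|\le10).\tag{4.11}$$

A primitive of $(U-V)\,dz$ is
$$G_0=e^p\int_0^\zeta S\,d\zeta-e^{p+K\zeta-1}\sum_{n\ge0}\frac{(-1)^nS_+^{(n)}(\zeta)}{K^{n+1}}.$$
On $\Pi$ we have $|S_+^{(n)}|\le(Cp)^n|S_+|$. Hence the subtracted term is $e^pW(1+O(\delta))/K$, which at $\zeta_j$ equals $n_j(1+O(\delta))$. The first term is imaginary on the imaginary axis, so by (4.10) its real part at $\zeta_j$ is also $n_j(1+O(\delta))$. Thus there are integers $m_j$, with $m_0=0$, such that
$$G_0(\xi_j)=2\pi im_j+O(\delta n_j).\tag{4.12}$$

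**Step 3. Moving the critical values.** Put $Y=C(R/r)^\rho$, with $C$ so large that $\zeta\in\Pi$ and $|z|\le R$ imply $|\zeta|\le Y$. Put
$$J=\lfloor KY\rfloor,\qquad D=\{\zeta:\operatorname{Re}\zeta\ge-b,\ |\zeta|\le12Y\}.$$
Choose $R_1=CR\ge R$ such that $z(D)\subset\{|z|\le R_1\}$.

Take complex parameters $\tau_1,\dots,\tau_J$ with $|\tau_j|\le\delta^{2/3}$, and set $\tau_0=0$, $\tau_{-j}=\overline{\tau_j}$. Define
$$\psi(z)=\sum_{|j|\le J}\frac{\tau_jh_j^2\,z}{z_j(z-z_j)},\qquad\Delta=(U-V)\psi=g_0\,\frac{\psi}{h}.$$
As a function of $\xi$, the quotient $\psi/h$ has residue $\tau_j$ at $\xi_j$. By (4.11), $\Delta$ is holomorphic on $\Pi$, and
$$\Delta(\xi_j)=-n_j\tau_j(1+O(\delta)).\tag{4.13}$$

By (4.5) and (4.6), the $j$-th term of $\psi/h$ has modulus at most
$$\frac{C\delta^{2/3}}{K|\zeta-\zeta_j|}\Big(\frac{\langle\zeta\rangle}{\langle\zeta_j\rangle}\Big)^{2-1/\rho}.$$
Suppose that $|\zeta-\zeta_j|\ge1/K$ for all $j$. By (4.10), the terms with $\langle\zeta_j\rangle\ge\langle\zeta\rangle/2$ are bounded by a harmonic sum, and they contribute $O(\delta^{2/3}\log r)$. In the remaining terms, $|\zeta-\zeta_j|\ge\langle\zeta\rangle/2$. Since $\langle\zeta_j\rangle\asymp1+|j|/K$ and $0<2-1/\rho<1$, they contribute $O(\delta^{2/3})$. So $\psi/h=O(\omega)$ at such points.

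Put
$$\mathcal N=\frac{e^p}{K}(|S|+|W|).$$
By (4.7) and the bounds for $S'/S$ and $W'/W$, this function varies by a bounded factor on discs of radius $O(1/K)$ centred in $\operatorname{Re}\zeta\ge-2b$. The maximum principle in the discs $|\zeta-\zeta_j|\le1/K$, followed by Cauchy's estimate, gives
$$|\Delta|+|d\Delta/d\xi|\le C\omega\mathcal N\qquad(\operatorname{Re}\zeta\ge-b).\tag{4.14}$$

Let $\chi$ be a fixed smooth real function of $\operatorname{Re}\zeta$, equal to $1$ for $\operatorname{Re}\zeta\ge-2b$ and to $0$ for $\operatorname{Re}\zeta\le-3b$. Extend it by zero to the rest of the $z$-plane. With primes denoting $d/dz$, put
$$\widehat A=U+(U\psi)'-\chi\cdot\big(V+(V\psi)'\big).$$
For $\operatorname{Re}\zeta\ge-2b$ we have $\widehat A\,dz=d(G_0+\Delta)$. Hence the singularities at the $z_j$ are removable, and $\widehat A$ is smooth in $\mathbb C$. Also $\widehat A(\bar z)=\overline{\widehat A(z)}$.

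We estimate $\widehat A$ for $|z|\le4R_1$. Where $\operatorname{Re}\zeta\ge-b$, (4.14) gives $|\widehat A|\le C\mathcal N/|h|$. At all other points $|z-z_j|\ge cr$ by (4.6), so $|\psi|+|\psi'|\le r^C$. Moreover, $|W|\le\exp(Cp\log r-bK)$ for $-3b\le\operatorname{Re}\zeta\le-b$. Thus, at these other points, the term containing $\chi$ is $O(e^{-cK})$, and so is $\bar\partial\widehat A$.

Together with (4.9), this gives, for a small constant $c_0\in(0,1)$ and $|z|\le4R_1$,
$$|\bar\partial\widehat A|\le e^{-cK},\qquad|\widehat A(z)|\le\begin{cases}e^{-p},&|z|\le c_0r,\\ \exp\big(CK(|z|/r)^\rho\big),&|z|\ge c_0r,\\ \exp(Cp\log r),&z\notin z(\{\operatorname{Re}\zeta>20/K\}).\end{cases}\tag{4.15}$$

On the real interval $0<z\le z(-b)$ we have $U>0$ and $|U'/U|\le Cp/z$. There $|z-z_j|\ge c|z_j|$, so
$$\frac{|\psi|}{z}+|\psi'|\le C\sum_j\frac1{K^2\langle\zeta_j\rangle^2}\le\frac CK.$$
Therefore $U+(U\psi)'=U(1+O(\delta))>0$, and
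$$\widehat A\ge-e^{-cK}\quad\text{on }[0,z(-b)].\tag{4.16}$$

**Step 4. The new coefficient; proof of (a) and (b).** Let $H$ be the Cauchy integral of $\widehat A$ over $|z|=4R_1$. By the Cauchy–Pompeiu formula and (4.15), $|H-\widehat A|\le e^{-cK}$ inside this circle.

Let $Q_\tau$ be the Taylor polynomial of $H$ of degree $N=\lceil CKY\rceil$. On the circle, $|\widehat A|\le\exp(O(KY))$. So, if the constant in $N$ is large enough,
$$|Q_\tau-\widehat A|\le e^{-cK}\qquad(|z|\le R_1).\tag{4.17}$$
The polynomial $Q_\tau$ is real and depends continuously on $\tau$.

For $0\le\nu\le1$, define
$$A^\flat=A-\sum_{r^\mu<n<(2R_1)^\mu}n^{-n/\mu}z^n,\qquad\widetilde A=A^\flat+\nu P+Q_\tau\in\mathcal A.$$
The terms of $\Phi$ with $n\ge(2R_1)^\mu$ are at most $2^{-n}$ on $|z|\le R_1$. Hence
$$|A^\flat+\nu P|\le\exp(Cr^\mu\log r)\le e^{p/4}\qquad(|z|\le R_1).\tag{4.18}$$
We show that (a) and (b) hold for all $(\tau,\nu)$ when $r$ is large.

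By (4.2) and $\kappa<\sigma$, we have $K(t/r)^\rho=o(t^\sigma)$ for $c_0r\le t\le R_1$. So (4.15) gives
$$M(t,H)\le o(1)\exp\big((t/e)^\sigma\big)\qquad(0\le t\le R_1).$$
Since $N=o(R^\sigma)$, we may apply Cauchy's inequality at $t=en^{1/\sigma}$ for each $n\le N$. This gives $\|Q_\tau\|=o(1)$. Since $\mu<\sigma$, also $\|A^\flat-A\|=o(1)$. Thus
$$\|\widetilde A-A-\nu P\|=o(1),\tag{4.19}$$
and (a) follows.

For $t_*(A)\le t\le c_0r$, apply (4.1) to $A^\flat+\nu P$, recalling that $P$ is even. Since $|Q_\tau|\le1$ there, (b) holds in this range.

For $t\ge e(N+2)^{1/\mu}$ we have $n(t)>N>(2R_1)^\mu$. Then (4.1) applies to $\widetilde A$ itself, and (b) holds again.

Between these two ranges it is enough to show that $\log M(t,\widetilde A)\ge ct^\mu$.

- For $c_0r\le t\le z(1)$, this follows from the bound $e^{n(c_0r)}-1$ at $c_0r$.
- For $z(1)\le t\le R$, the estimates (4.7), (4.14), (4.17) and (4.18) on the positive axis give $\log|\widetilde A(t)|\ge cK(t/r)^\rho\ge t^\mu$.
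- For $R\le t\le e(N+2)^{1/\mu}$, the bound at $R$ gives $\log M(t,\widetilde A)\ge cN\ge ct^\mu$.

This proves (b).

**Step 5. Solutions that are small in the valleys.** Put $g=\widetilde Ah$. By (4.7) and (4.8), $\mathcal N\ge e^{p/2}/K$ on $D$. Thus (4.14), (4.17) and (4.18) give
$$g=\frac{e^p}K(S-W)+O(\omega\mathcal N)\quad\text{on }D.\tag{4.20}$$
In particular, by (4.7),
$$g=-\frac{e^p}Ke^\xi(1+\eta),\quad|\eta|<\tfrac1{10},\qquad\text{if }\zeta\in D,\ \operatorname{Re}\zeta\ge4/K.\tag{4.21}$$

For $0\le j\le J$ and $|x|\le10$, (4.20) gives $g(\xi_j+x)=n_j(1-e^x+O(\omega))$. By Rouché's theorem, $g$ has exactly one zero $\xi_j^*$ in $|\xi-\xi_j|<1$, and $\xi_j^*=\xi_j+O(\omega)$. This zero depends continuously on $(\tau,\nu)$, and $\xi_0^*$ is real. Schwarz's lemma gives
$$g(\xi_j^*+x)=n_j\big(1-e^x+O(\omega|x|)\big)\qquad(|x|\le9).\tag{4.22}$$

Choose the primitive $G$ of $\widetilde A\,dz$ which agrees with $G_0+\Delta$ at $\zeta=0$. Then $G=G_0+\Delta+O(e^{p/3})$ on $D$. Put $v_j=G(\xi_j^*)$. Since $v_j=G(\xi_j)+O(\omega^2n_j)$, (4.12) and (4.13) yield
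$$v_j=2\pi im_j-n_j\tau_j+O(\delta n_j).\tag{4.23}$$

For $0\le j<J$, put $\xi_j^-=\xi_j-4+\pi i$ and $\xi_j^+=\xi_j+1+\pi i$. Consider the following oriented segments, all of which lie in $\xi(D)$:

1. the segment $\Gamma_j$ from $\xi_j^*+2KY$ to $\xi_j^*$, for $0\le j\le J$;
2. the segments from $\xi_j^-$ to $\xi_j^*$ and to $\xi_{j+1}^*$;
3. the segments from $\xi_j^*$ and from $\xi_{j+1}^*$ to $\xi_j^+$.

On each segment, let $\xi^*$ be the endpoint at which $g$ vanishes. We claim that the derivative of $\operatorname{Re}G$ with respect to arc length is at least $cn_j\min\{1,|\xi-\xi^*|\}$.

On $\Gamma_j$ this follows from (4.22) within distance $4$ of $\xi_j^*$. Beyond that distance it follows from (4.21), because $e^pe^{\xi_j^*}/K=n_j(1+o(1))$.

For the other segments, the second endpoint is $\xi^*+w+o(1)$, where $w=-4\pm\pi i$ or $w=1\pm\pi i$. Put $u(t)=\operatorname{Re}\big(w(1-e^{tw})\big)$ for $0\le t\le1$. In the first case,
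$$u(t)=-4+e^{-4t}(4\cos\pi t+\pi\sin\pi t)\le-4+\frac{4+\pi^2t}{1+4t}\le-t.$$
In the second case,
$$u(t)=1-e^t(\cos\pi t-\pi\sin\pi t).$$
Here $u(0)=0$, $u'>0$ on $[0,\frac12]$ and $u\ge1$ on $[\frac12,1]$, so $u(t)\ge ct$. The function $u(t)/t$ is continuous in $(w,t)$, including at $t=0$. The claim now follows from (4.22).

Consequently, whenever $\xi'$ precedes $\xi$ on one of the segments,
$$\operatorname{Re}\big(G(\xi)-G(\xi')\big)\ge cn_j\min\{|\xi-\xi'|,|\xi-\xi'|^2\}.\tag{4.24}$$

If $f\not\equiv0$ solves $f''+\widetilde Af'+f=0$, then $y=-f'/f$ is meromorphic in the plane and satisfies
$$\frac{dy}{d\xi}=h(1+y^2)-gy.\tag{4.25}$$
On a segment with initial point $\xi^0$, as long as $y$ is finite,
$$y(\xi)=y(\xi^0)e^{G(\xi^0)-G(\xi)}+\int_{\xi^0}^\xi h(1+y^2)e^{G(\xi')-G(\xi)}\,d\xi'.\tag{4.26}$$
We have $r^{-C}\le|h|\le r^C$ on $D$. So, while $|y|\le1$, (4.24) bounds the integral by $r^Cn_j^{-1/2}\le e^{-p/3}$. By continuity, if $|y(\xi^0)|\le\frac12$, then $|y|\le|y(\xi^0)|+e^{-p/3}$ on the whole segment.

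Let $y_j$ be the solution of (4.25) which vanishes at the initial point of $\Gamma_j$. Let $u_j$ be the solution which vanishes at $\xi_j^-$. The following are then $O(e^{-p/3})$:

- $y_j$ on $\Gamma_j$ and on the segments of type 3 starting at $\xi_j^*$;
- $u_j$ on the two segments starting at $\xi_j^-$ and on the two ending at $\xi_j^+$.

We evaluate (4.26) at the endpoint $\xi^*$ of a segment of type 1 or 2, with $y(\xi^0)=0$. Write $\xi'=\xi^*+wtn_j^{-1/2}$, where $|w|=1$ and $t\ge0$. Here $\operatorname{Re}w^2\ge c$, because $4>\pi$. For bounded $t$, (4.22) gives
$$G(\xi')-G(\xi^*)=-\tfrac12w^2t^2+o(1).$$
Also $h(1+y^2)=h_j(1+o(1))$ for $|\xi'-\xi^*|\le1$. By (4.24), the integrand has a Gaussian majorant on this part of the segment, and the rest contributes $O(r^Ce^{-cn_j})$. Dominated convergence gives
$$y(\xi^*)=-\operatorname{sign}(\operatorname{Re}w)\,h_j\sqrt{\frac{\pi}{2n_j}}\,(1+o(1)).$$
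The sign of $\operatorname{Re}w$ is positive for type 1 and negative for type 2. Therefore both $(y_j-u_j)(\xi_j^*)$ and $(y_{j+1}-u_j)(\xi_{j+1}^*)$ are of the form
$$-h_j\sqrt{2\pi/n_j}\,(1+o(1)).$$

The difference of two solutions $y,u$ of (4.25) has logarithmic derivative $h(y+u)-g$. Integrating along the two segments ending at $\xi_j^+$, we conclude that
$$\frac{y_{j+1}-u_j}{y_j-u_j}(\xi_j^+)=\exp(v_{j+1}-v_j+\epsilon_j),\qquad\epsilon_j=o(1).\tag{4.27}$$
The number $\epsilon_j$ is the principal logarithm of a quantity near $1$, so it depends continuously on $(\tau,\nu)$.

**Step 6. Choice of $\tau$ and $\nu$.** For $1\le j\le J$, put
$$F_j=\frac1{n_j}\Big(v_j-v_0+\sum_{n=0}^{j-1}\epsilon_n-2\pi im_j\Big).$$
Since $J\le r^C$ and $n_j\ge n_0=e^p/K$, (4.23) gives
$$|\tau_j+F_j|\le C\delta\le\delta^{2/3}.\tag{4.28}$$

Let $x^*$ be the point of the positive $z$-axis corresponding to $\xi_0^*$. The function $y_0$ is real on the real axis. With $\vartheta=\vartheta_{\widetilde A,\theta}$, put
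$$F_0=l\pi+\arctan y_0(x^*)-\vartheta(x^*).$$

If $\nu=1$, then (4.4) and (4.19) give $\vartheta(x_1)>(l+1)\pi$ for large $r$. The angle cannot return below this level, and $x^*>x_1$. Hence $F_0<0$.

If $\nu=0$, then (2.1), (4.3) and (4.19) give $\vartheta(x_0)\le(l-2)\pi$. We check the size of $\widetilde A$ on $[x_0,x^*]$.

- On $[x_0,z(-b)]$ we have $A^\flat\ge4$, so $\widetilde A\ge3$ by (4.16) and (4.17).
- On $[z(-b),z(0)]$ we have $\widetilde A\ge3$ by (4.7) and (4.20).
- On $[z(0),x^*]$, (4.22) gives $\widetilde A(x)\asymp n_0h_0^{-2}(x^*-x)$.

Thus $\widetilde A\ge3$ on $[x_0,x^*]$, except on a final interval of length $o(1)$ on which $\widetilde A=O(1)$. While $\widetilde A\ge3$, (2.1) prevents $\vartheta$ from crossing $\pi/4+\pi\mathbb Z$ upwards. Hence $\vartheta(x^*)\le(l-1)\pi+o(1)$, and $F_0>0$.

By (4.28), the continuous map
$$(\tau_1,\dots,\tau_J,\nu)\mapsto\big(\tau_1+F_1,\dots,\tau_J+F_J,\ \min\{1,\max\{0,\nu+F_0\}\}\big)$$
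sends the compact convex parameter set into itself. By Brouwer's theorem it has a fixed point, and we use these parameters from now on. There $F_1=\dots=F_J=0$. The signs found at $\nu=0$ and $\nu=1$ show that $F_0=0$ as well.

It follows that the right-hand side of (4.27) equals $1$ for every $j$. By uniqueness for (4.25), $y_0=y_1=\dots=y_J$. Since $F_0=0$, this common function is $-f'/f$ with $f=f_{\widetilde A,\theta}$. In particular,
$$|f'|\le|f|\quad\text{on }\Gamma_0\cup\dots\cup\Gamma_J.\tag{4.29}$$

**Step 7. Proof of (c).** We show that
$$|f|+|f'|\le\exp\exp(Cp\log r)\qquad(|z|\le R).\tag{4.30}$$

A point of $\Omega$ with $|z|\le R_1$ is joined to $0$ by a straight segment in $\Omega$. A point of $D$ with $0\le\operatorname{Re}\zeta\le20/K$ is reached from $\Omega$ by a horizontal segment in the $\zeta$-plane. On these paths, $|\widetilde A|\le\exp(Cp\log r)$ by (4.15), (4.17) and (4.18). So Lemma 2.5 gives the bound in (4.30) at all such points, including the points $\xi_j^*$. Each $\Gamma_j$ has length at most $r^C$ in the $z$-plane, so (4.29) extends the bound to $\Gamma_j$.

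There remain the points with $\operatorname{Re}\zeta>20/K$ and $|\zeta|\le Y$. By symmetry, assume that $\operatorname{Im}\xi\ge0$. We have $\operatorname{Im}\xi\le2KY$ and $\xi_{j+1}^*-\xi_j^*=2\pi i+o(1)$. Hence there is $j\in\{0,\dots,J\}$ such that $\phi=\operatorname{Im}(\xi-\xi_j^*)$ satisfies $|\phi|\le\pi+o(1)$.

Suppose that $\phi\ge0$; otherwise conjugate the directions below. Join the horizontal line through $\xi_j^*$ to $\xi$ by a broken line. Use the direction $e^{3\pi i/4}$ up to height $\min\{\phi,\pi/2\}$ above that line, and the direction $e^{\pi i/4}$ afterwards.

This path has length less than $5$. It therefore lies in the part of $D$ where $14/K\le\operatorname{Re}\zeta\le Y+6/K$, and its initial point belongs to $\Gamma_j$. Along it, the argument of $-e^\xi d\xi$ is within $\pi/4+o(1)$ of zero. By (4.21),
$$\operatorname{Re}(\widetilde A\,dz)=\operatorname{Re}(g\,d\xi)\ge0.$$
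Lemma 2.5 shows that $|f|+|f'|$ grows along the path by a factor of at most $\exp(r^C)$. This proves (4.30).

Finally, $Cp\log r=R^{\mu/\Lambda+o(1)}<R^{\gamma+\varepsilon}$ for large $r$, which gives (c). ∎

*Proof of (i).* Let $\theta_1,\theta_2,\dots$ list every rational number infinitely often. We construct $B_j\in\mathcal A$, starting with $B_1=\Phi$, and radii $R_j>j$ such that
$$M(R_j,f_{B_{j+1},\theta_j})<\exp\exp\big(R_j^{\gamma+1/j}\big).\tag{4.31}$$

Given $B_j$, choose $t_j>\max\{t_*(B_j),t_{j-1}+1\}$ with $\log M(t_j,B_j)\le t_j^{\mu+1/j}$, where $t_0=1$. Next choose $\varepsilon_j\in(0,1/j)$ so small that every function of norm at most $2\varepsilon_j$ is bounded by $1$ on $|z|\le t_j$.

For $j>1$, require also that $\varepsilon_j\le\varepsilon_{j-1}/8$, and that adding such a function to $B_j$ preserves (4.31) for the index $j-1$. This is possible because solutions depend continuously on the coefficient.

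Take an even integer $N_j>j$, larger than the degree of $B_j-\Phi$, with $e^{-N_j}\le\varepsilon_j$. Apply Lemma 4.1 to
$$B_j+\varepsilon_jN_j^{-N_j/\sigma}z^{N_j},$$
with $\theta_j$ and $\varepsilon_j/4$. The added even term does not change $t_*$. The lemma gives $B_{j+1}$ and $R_j$ satisfying (4.31).

Since $\|B_{j+1}-B_j\|\le5\varepsilon_j/4$, the $B_j$ converge to a real entire function $A$, with $\|A-B_j\|\le2\varepsilon_j$. So $\sigma(A)\le\sigma$. The $N_j$-th coefficient of $A$ is at least $\frac12e^{-N_j}N_j^{-N_j/\sigma}$, and hence $\sigma(A)=\sigma$.

For $t_j\le t\le t_{j+1}$, Lemma 4.1(b) gives
$$M(t,A)\ge M(t,B_{j+1})-1\ge\exp(t^\mu/\log t)-1.$$
On the other hand, $M(t_j,A)\le\exp(t_j^{\mu+1/j})+1$. Thus $\mu(A)=\mu$.

Inequality (4.31) holds with $A$ in place of $B_{j+1}$. By continuity, it then holds for all $\theta$ in an open interval $I_j$ containing $\theta_j$. The set
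$$\Theta=\bigcap_{n\ge1}\bigcup_{j\ge n}I_j$$
is a $G_\delta$ set containing $\mathbb Q$, and $\mu_2(f_{A,\theta})\le\gamma$ for $\theta\in\Theta$. Since $A$ is transcendental, so is every non-trivial solution of (1.3). Theorem 1.1, with $k=2$ and $s=1$, gives the reverse inequality.

*Proof of (ii).* Fix $0<\beta<\beta'<\mu$, and put
$$E_n=\{\theta\in[0,\pi):\log M(n+1,f_{A,\theta})\le\exp(n^\beta)\}.$$
If $\theta\in[0,\pi)$ and $\mu_2(f_{A,\theta})<\beta$, then $\theta$ belongs to infinitely many $E_n$.

For $\theta,\theta'\in E_n$, Abel's formula for the Wronskian and Cauchy's estimate give
$$|\sin(\theta-\theta')|\,\exp\Big(-\operatorname{Re}\int_0^zA\Big)\le2\exp\big(2\exp(n^\beta)\big)\qquad(|z|\le n).$$
By the Borel–Carathéodory inequality and $\mu(A)=\mu$, the maximum of $-\operatorname{Re}\int_0^zA$ on $|z|=n$ exceeds $\exp(n^{\beta'})$ for all large $n$. Hence $E_n$ has measure $O(e^{-n})$.

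The Borel–Cantelli lemma now gives $\mu_2(f_{A,\theta})\ge\beta$ for almost every $\theta$. Letting $\beta\to\mu$ along a sequence, and using the upper bound of Theorem 1.1, completes the proof. ∎
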